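# Finite-time convergence versus $L_2$ gain assignment: a matching obstruction and its removal by memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether finite-time convergence is compatible with a prescribed $L_2$ gain when the output penalizes the control. Controllers are continuous, time-invariant and finite-dimensional. If the drift is Lipschitz at the origin and the settling time is continuous there, as in homogeneous designs, a finite gain forces the disturbance to be matched at the origin. For a controllable plant $\dot x=Ax+Bu+Ew$ under state feedback, the infimal gain of such designs is exactly $\|B^+E\|$ in the matched case and is infinite otherwise. With memory and a discontinuous settling time, the obstruction disappears. Every stabilizing linear controller of a controllable and observable linear plant can be made fixed-time stabilizing, with an arbitrarily small change of the closed-loop map in all induced $L_p$ norms. Under state feedback one added state suffices. A finite-time version holds for smooth nonlinear plants with a controllable linearization and a strict storage function. The added state cannot be dropped: for single-input linear plants with $\operatorname{rank}[B\ E]=n\ge2$, every static fixed-time stabilizer has infinite gain. For linear plants under state feedback, we also find the exact order of the optimal gain as the prescribed settling time tends to zero.

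## 1 Introduction

A main reason for using homogeneous controllers is that they can reach the origin exactly. A negative degree gives convergence in finite time [4,5]. Adding a positive degree at infinity gives fixed-time convergence, in which the settling time is bounded over all initial states [6,7]. For linear plants such controllers can also be obtained from controllability functions [9,10], implicit Lyapunov functions [11] and optimal control [12]. A recurring aim is to upgrade a well-tuned linear controller in this way without degrading its performance [8].

The standard measure of that performance is the $L_2$ gain from the disturbance to an output containing the control [16]. Hong [3] studied this gain for homogeneous systems. Lu, Lyu and Yu [1] extended the inverse optimal framework of Krstic and Li [2] by a penalty on the output, and showed that homogeneous stabilizability yields input-to-state stability (ISS) together with a finite $L_2$ gain. For negative degree, their controllers converge in finite time. However, they require the control and disturbance vector fields to have the same degree, and they do not determine how small the gain can be.

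This leaves a basic question: *how much disturbance attenuation must be given up in exchange for exact convergence?* It is known that scaling prevents many homogeneous systems from having a classical finite gain [13], and that a class of time-varying prescribed-time algorithms is not robust to noise [14]. These results concern particular designs. The energy of fast open-loop steering was determined in [15]. In discrete time, linear controllers with finite impulse response closed loops are available [18]. In continuous time, no finite-dimensional linear loop converges in finite time.

Our contributions are as follows. The answer depends on whether the settling time is continuous at the origin.

- If it is, and the drift is Lipschitz at the origin, then a finite gain requires a matching condition, whatever the order of the controller (Theorem 1). For controllable linear plants under state feedback, the resulting lower bound is exact and is approached by static inverse optimal controllers (Theorem 2).
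- If it need not be, then for controllable and observable linear plants, fixed-time stability is compatible with every gain above the linear $H_\infty$ optimum. This includes output feedback with sensor noise, and all $L_p$ gains are nearly preserved at once (Theorem 3). Theorem 4 is a finite-time counterpart for smooth plants with a controllable linearization and a strict storage function.
- Under state feedback, one state of memory suffices. It is also necessary for single-input linear plants of order at least two in which the control and disturbance directions span the state space (Theorem 5).
- For controllable linear plants under state feedback, the best gain with a short settling time $T$ has order $T^{-\kappa}$, where the integer $\kappa$ measures the mismatch (Theorem 6).

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm and $B^+$ for the pseudoinverse. Inequalities between $L_p$ norms $\|\cdot\|_p$ are meant on every interval $[0,t]$. Disturbances are measurable and locally bounded. Solutions are Carathéodory solutions and need not be unique. Stability and gain properties refer to all of them. The letter $c$ denotes a positive constant that may change from line to line.

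## 2 Preliminaries

### 2.1 Stability and gain concepts

Consider the plant
$$\dot x=f(x)+G_1(x)u+G_2(x)w,\qquad y=(h(x),u),\tag{1}$$
where $x\in\mathbb R^n$, all functions are continuous, $f(0)=0$ and $h(0)=0$. Up to a rescaling of $u$, the norm $|y|$ is that of the output in [1]. The linear case is
$$\dot x=Ax+Bu+Ew,\qquad y=(Cx,u),\tag{2}$$
where we always assume that $(A,B)$ is controllable and $B$ has full column rank.

We call (1) *homogeneous of degree $k$* if, as in [1], there is a dilation $\Delta_\mu=\operatorname{diag}(\mu^{r_i})$ with $r_0=\min r_i>0$ and $k>-r_0$ such that
$$f(\Delta_\mu x)=\mu^k\Delta_\mu f(x),\qquad G_j(\Delta_\mu x)=\mu^{-r_0}\Delta_\mu G_j(x),\quad j=1,2.$$

The measurement is $q=Hx+Fw$. State feedback means $q=x$. A *controller* is a finite-dimensional system
$$\dot\zeta=\Theta(\zeta,q),\qquad u=\alpha(\zeta,q),$$
with $\Theta$ and $\alpha$ continuous and zero at the origin. Its order is $\dim\zeta$, and it is *static* if the order is zero. Put $X=(x,\zeta)$.

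**Definition 1** ([4,7]). The closed loop is *finite-time stable* if, for $w\equiv0$, the origin is Lyapunov stable and every solution reaches it in finite time. The *settling time* $T(X)$ is the supremum of the arrival times of the solutions starting at $X$. The loop is *fixed-time stable* if, in addition, $T$ is bounded. The settling time is *continuous at the origin* if $T(X)\to0$ as $X\to0$.

Continuity at the origin holds whenever a continuous Lyapunov function satisfies $\dot V\le-cV^a$, $0<a<1$, near the origin. In particular, it holds for asymptotically stable homogeneous loops of negative degree. An example where it fails was given in [4].

**Definition 2.** The closed loop has *$L_2$ gain at most $\gamma$* if every solution with $X(0)=0$ exists for all $t\ge0$ and satisfies $\|y\|_2\le\gamma\|w\|_2$. It is *ISS* if $|X(t)|\le\beta_1(|X(0)|,t)+\beta_2(\|w\|_\infty)$ for some $\beta_1\in KL$ and $\beta_2\in K$.

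Allowing an additive constant in the gain inequality, as in [1], changes nothing for finite-time stable loops. After any experiment one can wait until $X=0$, and then repeat the experiment as often as desired.

### 2.2 Controllability functions

We use the implicit functions of Korobov [9,10]. For a controllable pair $(A,B)$, let
$$N(\tau)=\int_0^\tau(\tau-t)e^{-At}BB^Te^{-A^Tt}\,dt .$$

**Lemma 1.** For $\tau>0$,
$$0<N\le\tau N',\qquad AN+NA^T=\tau BB^T-N'.\tag{3}$$
Moreover, there is $c_0\ge1$ such that, for $0<\tau\le1$,
$$\tau N'\le c_0N,\qquad \tau^2BB^T\le c_0N,\qquad N(\tau)\ge\tau^{c_0}N(1).\tag{4}$$

**Proof.** The inequalities in (3) follow from controllability and $\tau-t\le\tau$. The identity follows by integration by parts.

For a vector $p$, put $g(t)=B^Te^{-A^T\tau t}p$. Then
$$p^TNp=\tau^2\int_0^1(1-t)|g|^2dt,\qquad p^TN'p=\tau\int_0^1|g|^2dt.$$
Each component $g_i$ solves the scalar linear equation of order $n$ whose characteristic polynomial is that of $-\tau A$. As a function of the initial data of this equation, $\int_0^1(1-t)g_i^2dt$ is a positive definite quadratic form, continuous in $\tau\in[0,1]$. It therefore dominates $\int_0^1g_i^2dt$ and $g_i(0)^2$ uniformly. This gives the first two inequalities in (4). Integrating the first gives the third. ∎

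Suppose that a smooth symmetric matrix $M(\lambda)$ has $M'>0$ and that all its eigenvalues increase from $0$ to $\infty$ on $(0,\infty)$. Then $x^TM(\lambda)^{-1}x=1$ defines a continuous, positive definite, radially unbounded function $\lambda(x)$, smooth for $x\ne0$. With $p=M^{-1}x$ and $m=p^TM'p$,
$$p^TMp=1,\qquad \nabla\lambda=2p/m,\qquad \nabla\lambda\cdot x=2/m.\tag{5}$$

**Lemma 2.** Let $A$ be Hurwitz and $(A,B)$ controllable, and put $\nu=c_0+1$. There are a bounded continuous $\varphi$ with $\varphi(0)=0$, a continuous, positive definite, radially unbounded $\theta$ that is smooth away from the origin, and constants $b,b_0>0$, such that:

(i) $\nabla\theta\cdot(A\xi+B\varphi(\xi))\le-1/\nu$ and $0<\nabla\theta\cdot\xi\le2\theta/\nu$ for $\xi\neq0$;

(ii) $|\xi|\ge b_0e^{b\theta(\xi)}$ whenever $\theta(\xi)\ge2$;

(iii) $|\nabla\theta|\,|\xi|\,(|\xi|+|\varphi|)$ is bounded on bounded subsets of $\mathbb R^n\setminus\{0\}$.

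**Proof.** Define $\theta$ by the family $M(\theta)=\theta^{c_0}N(\theta)$, and put $\varphi=-\frac12\theta^{\nu}B^Tp$. By (3),
$$2p^T(A\xi+B\varphi)=-\theta^{c_0}p^TN'p,\qquad \nu/\theta\le m\le\nu\theta^{c_0}p^TN'p .$$
Together with (5), this proves (i).

For $\theta\le1$, (4) gives
$$|\varphi|^2+|\xi|^2\le c\,\theta^{c_0},\qquad |\nabla\theta|\le c\,\theta|p|\le c\,\theta^{1-c_0}.$$
This proves (iii) and the continuity of $\varphi$ at the origin.

For $\theta\ge2$, since $A$ is Hurwitz,
$$M(\theta)\ge e^{-A(\theta-2)}N'(1)e^{-A^T(\theta-2)}\ge b_0^2e^{2b\theta}I$$
for some $b,b_0>0$. This proves (ii). It also gives $|p|\le b_0^{-1}e^{-b\theta}$, so $\varphi$ is bounded. ∎

### 2.3 Fixed-time observers

Observers of the following kind are known [6,19,20]. We include a proof, based on the perturbation argument of [5].

**Lemma 3.** Let $(H,A)$ be observable. There is a continuous $\psi$ with $\psi(0)=0$ such that $\dot e=Ae+\psi(He+w_1)+w_2$ is ISS, and is fixed-time stable for $w_1=0$, $w_2=0$.

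**Proof.** By the dual of Heymann's lemma [24], a linear output injection makes the pair observable from one scalar combination of the outputs. Linear injections can be included in $\psi$ at the price of adding a linear function of $w_1$ to $w_2$. We may thus assume that $A$ is the upper shift matrix and $He=e_1$.

Choose $\ell$ so that $A-\ell H$ is Hurwitz, with strict Lyapunov matrix $P$. For $0<d<1/n$, put
$$g(\lambda)=\max\{\lambda^d,\lambda^{-d}\},\qquad\psi_i(\sigma)=-\ell_i\sigma\, g(|\sigma|)^i,$$
and $D(\lambda)=\lambda\operatorname{diag}(1,g(\lambda),\dots,g(\lambda)^{n-1})$. Require $\eta=D(\lambda)^{-1}e$ to satisfy $\eta^TP\eta=1$. For small $d$, this defines a positive definite, radially unbounded function $\lambda(e)$, locally Lipschitz for $e\ne0$. With $\sigma=\eta_1+w_1/\lambda$,
$$D^{-1}\dot e=g(\lambda)(A\eta+\tilde\psi)+D^{-1}w_2,\qquad\tilde\psi_i=-\ell_i\sigma\Big(\frac{g(\lambda|\sigma|)}{g(\lambda)}\Big)^i .$$
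The last ratio lies between $1/g(|\sigma|)$ and $g(|\sigma|)$. Hence $\tilde\psi\to-\ell\sigma$ as $d\to0$, uniformly in $\lambda$ and in bounded $\sigma$.

For small $d$ and $\delta$, it follows that $\eta^TPD^{-1}\dot e\le-c\,g(\lambda)$ whenever $|w_1|+|w_2|\le\delta\lambda$. Differentiating $\eta^TP\eta=1$ then gives $\dot\lambda\le-c\lambda g(\lambda)$ almost everywhere under the same condition. This proves ISS. It also proves fixed-time stability, since $\int_0^\infty d\lambda/(\lambda g(\lambda))<\infty$. ∎

## 3 Gain assignment with finite-time convergence

### 3.1 Problem formulation

We seek the values of $\gamma$ for which some controller gives both finite-time stability and $L_2$ gain at most $\gamma$. For (2), the benchmark is the infimum $\gamma^*$ of the gains of stabilizing linear controllers. We also use the following form of the optimality property in [1,2].

**Definition 3.** A state feedback $\alpha$ is *inverse optimal at level $\gamma$* if, for all $x,u,w$,
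$$\dot V+l+u^TR_1u+|y|^2-\gamma^2|w|^2=(u-\alpha)^TR(u-\alpha)-\gamma^2|w-w^*(x)|^2 .\tag{6}$$
Here $V\in C^1$ and $l\in C^0$ are positive definite and radially unbounded, $R_1(x)=R_1(x)^T>0$, and $R(x)$ is the total weight of $u$ on the left-hand side.

Identity (6) is the completion of squares by which [1] proves optimality, with output weight $I$ and disturbance penalty $\gamma^2|w|^2$. Setting $u=\alpha$ gives ISS and $L_2$ gain at most $\gamma$.

**Example 1.** Consider
$$\dot x_1=x_2+w,\qquad\dot x_2=u,\qquad y=u.\tag{7}$$
The feedback $u=-x_1-2x_2$ gives the transfer function $-s/(s+1)^2$, whose gain is $1/2$. Finite-time stabilizers of the double integrator are well known. However, for dilations giving a negative degree, the control and disturbance fields in (7) have different degrees. The design of [1] therefore cannot provide both properties.

### 3.2 Main results

We first show that the difficulty in Example 1 is not specific to homogeneous feedback.

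**Theorem 1.** Let a controller make (1) finite-time stable with $L_2$ gain at most $\gamma<\infty$. Suppose that one of the following holds:

(i) $|f(x)|\le L|x|$ near $0$, and the settling time is continuous at the origin;

(ii) the plant is homogeneous of degree $k\ne0$, and the loop is fixed-time stable.

Then
$$\operatorname{Im}G_2(0)\subset\operatorname{Im}G_1(0),\qquad\gamma\ge\|G_1(0)^+G_2(0)\|.\tag{8}$$
Furthermore, for the linear plant (2) with $F$ of full row rank, no finite-time stable loop with finite gain has a settling time that is continuous at the origin.

**Proof.** Fix unit vectors $p$ and $\bar w$. Starting from $X=0$, apply $w=\varepsilon\bar w$ on $[0,\tau]$ and $w=0$ afterwards. Let $\tau'\ge\tau$ be the first time at which $X=0$ again. The gain bound and the Cauchy–Schwarz inequality give
$$\int_0^{\tau'}|u|\,dt\le\gamma\varepsilon\sqrt{\tau\tau'}.$$
Let $\varpi$ be the supremum along this trajectory of
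$$\|G_1(x)-G_1(0)\|+\|G_2(x)-G_2(0)\|+|f(x)|/\varepsilon .$$
Dividing $\int_0^{\tau'}p^T\dot x\,dt=0$ by $\varepsilon\tau$, we obtain
$$p^TG_2(0)\bar w\le\gamma\sqrt{\tau'/\tau}\;|G_1(0)^Tp|+(\gamma+2)(\tau'/\tau)\varpi .\tag{9}$$
It suffices to arrange that $\tau'/\tau\to1$ and $\varpi\to0$. Then $|G_2(0)^Tp|\le\gamma|G_1(0)^Tp|$ for all $p$, which is equivalent to (8).

*Case (i).* Fix $\tau\le1$ and let $\varepsilon\to0$. By stability, zero is the only unforced solution from the origin. Hence $X\to0$ uniformly on $[0,\tau]$ by continuous dependence [23, Ch. II], and then on $[0,\tau']$ by stability. Continuity of the settling time gives $\tau'\to\tau$. Gronwall's inequality gives $|x|\le c\varepsilon\tau$ for small $\varepsilon$, with $c$ independent of $\tau$. Thus $\limsup_{\varepsilon\to0}\varpi\le cL\tau$. Now let $\tau\to0$.

*Case (ii).* Let $T$ bound the settling time, and take $\tau=jT$ and $\varepsilon=\mu^{-(k+r_0)}$. Then $\tau'/\tau\le1+1/j$. The functions
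$$\Delta_\mu x(\mu^kt),\qquad\mu^{k+r_0}u(\mu^kt),\qquad\mu^{k+r_0}w(\mu^kt)$$
also solve (1), with the same ratios $\|u\|_2/\|w\|_2$ and $\tau'/\tau$. So (9) applies to them with $\varepsilon=1$. Since $k\ne0$, we can let $\mu^k\to\infty$. The duration of the rescaled trajectory and the $L_1$ norms of its inputs then tend to zero. Hence its state tends to zero uniformly, and $\varpi\to0$. Now let $j\to\infty$.

*Sensor noise.* Let $x^0,u^0$ belong to an unforced closed-loop solution from $(x_0,0)$, $x_0\neq0$, which reaches the origin at a time $t_0\le1$. On $[0,t_0]$ we have $|x_0|\le c\sqrt{t_0}\|u^0\|_2$. Put
$$\delta(t)=e^{(A-EF^+H)t}x_0,\qquad w=F^+H\delta .$$
Then $x=x^0-\delta$ solves (2) from $x(0)=0$ with inputs $u^0$ and $w$, and it produces the same measurement $Hx^0$. It is therefore part of a closed-loop solution from $X=0$. Since $\|w\|_2\le c\sqrt{t_0}|x_0|$, the gain bound gives $1\le c\gamma t_0$. Thus $T(x_0,0)$ is bounded away from zero. ∎

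For linear plants, the bound (8) is exact.

**Theorem 2.** Consider (2) with $\operatorname{Im}E\subset\operatorname{Im}B$. For every $\gamma>\|B^+E\|$ and $T>0$, there is a static state feedback that is inverse optimal at level $\gamma$ and makes the loop fixed-time stable. Its settling time is at most $T$ and is continuous at the origin.

**Proof.** Choose $\eta>0$ with $\sigma:=(1+\eta)^{-1}-\|B^+E\|^2/\gamma^2>0$. With $d=1/(2c_0)$ and $0<\tau_0\le1$, put
$$\tau(\lambda)=\frac{\tau_0}{\lambda^d+\lambda^{-d}},\qquad M(\lambda)=\lambda N(\tau(\lambda)).$$
Since $|\lambda\tau'|\le d\tau$, (4) gives $\frac12M\le\lambda M'\le\frac32M$. Thus $M$ defines a function $\lambda(x)$ as in (5), and $\frac12\le\lambda m\le\frac32$.

For a constant $K$, let $V=K\int_0^{\lambda(x)}\tau(s)\,ds$. This function is radially unbounded, and $\nabla V=2K\tau p/m$. For $\lambda\le1$ we have $M\ge\lambda^{3/2}M(1)$, so $|\nabla V|\le c\lambda^{1/4}$. Hence $V$ is $C^1$ on $\mathbb R^n$. Identity (6) holds with $R_1=\eta I$ and
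$$\alpha=-\frac{B^T\nabla V}{2(1+\eta)},\qquad w^*=\frac{E^T\nabla V}{2\gamma^2},$$
$$l=-\nabla V\cdot Ax-|Cx|^2+\frac{|B^T\nabla V|^2}{4(1+\eta)}-\frac{|E^T\nabla V|^2}{4\gamma^2}.$$

By (3), $2p^TAx\le\lambda\tau|B^Tp|^2-1/\tau$. Also $|x|^2\le\lambda\|N(1)\|$. Using $E=BB^+E$, we find for large $K$ that
$$l\ge\frac Km-|Cx|^2+\frac{K\tau^2}{m^2}(\sigma K-\lambda m)|B^Tp|^2\ge\frac{K\lambda}3 .$$
So $\alpha$ is inverse optimal. For $w=0$, (6) gives $\dot\lambda\le-\lambda/(3\tau)$. Therefore
$$T(x)\le3\int_0^{\lambda(x)}\tau(s)\frac{ds}s\le3\pi c_0\tau_0 .$$
The integral tends to zero with $x$, and $\tau_0$ may be taken arbitrarily small. ∎

We now drop continuity of the settling time. The idea is to add a finite-time correction whose amplitude is limited by a scalar state $z$. This state is charged by a small multiple of the measured signal, so the correction is small in every $L_p$ norm. It is discharged quickly only when the remaining state is small relative to it. The variable $z$ is related to norm estimators [21] and to the zoom variable of quantized control [22].

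**Theorem 3.** Consider (2) with $(H,A)$ observable, and any stabilizing linear controller of order $n_c$. There is a constant $c$ such that, for every sufficiently small $\varepsilon>0$, some controller of order $n_c+n+1$ has the following properties.

(i) The closed loop is ISS.

(ii) From zero initial states, for every $w$ and every $1\le p\le\infty$,
$$\|(x,u)-(x^{\rm lin},u^{\rm lin})\|_p\le c\,\varepsilon\|w\|_p,$$
where $(x^{\rm lin},u^{\rm lin})$ is the response of the linear loop.

(iii) The closed loop is fixed-time stable, with settling time at most $c\ln(1/\varepsilon)$.

Under state feedback, order $n_c+1$ suffices. In particular, every $L_2$ gain $\gamma>\gamma^*$ is compatible with fixed-time stability.

**Proof.** Add inputs $v=(v_1,v_2)$ to the linear controller:
$$u=C_cx_c+D_cq+v_1,\qquad\dot x_c=A_cx_c+B_cq+v_2 .$$
With $\chi=(x,x_c)$ and $\bar q=(q,x_c)$, the loop becomes
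$$\dot\chi=\bar A\chi+\bar Bv+\bar Ew,\qquad\bar q=\bar H\chi+\bar Fw,$$
where $\bar B=\operatorname{diag}(B,I)$ and $\bar H=\operatorname{diag}(H,I)$. The Hurwitz matrix $\bar A$ arises from $\operatorname{diag}(A,0)$ by static output feedback through $\bar B$ and $\bar H$. Hence $(\bar A,\bar B)$ is controllable and $(\bar H,\bar A)$ is observable.

Take $\varphi,\theta,\nu,b,b_0$ from Lemma 2 for $(\bar A,\bar B)$, and let $\Phi=\sup|\varphi|$. With $\psi$ from Lemma 3, introduce
$$\dot{\hat x}=A\hat x+Bu+\psi(H\hat x-q),\qquad\hat\chi=(\hat x,x_c).$$
The error $\hat x-x$ is ISS with respect to $w$, independently of $u$. For $w=0$ it vanishes after a fixed time $T_o$. Under state feedback, simply put $\hat x=x$.

Let $a=b/(8\ln(1/\varepsilon))$, with $\varepsilon$ so small that $a\le1/8$. Put $\omega(z)=|z|^{-1/2}+|z|^{1/2}$. The remaining controller equations are
$$\dot z=-\rho z+a\varepsilon|\bar q|,\qquad v=\begin{cases}z\,\varphi(\hat\chi/z),&z>0,\\0,&z\le0,\end{cases}\tag{10}$$
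$$\rho=\begin{cases}\max\Big\{a,\ \min\Big\{\dfrac1{4\theta(\hat\chi/z)},\ \omega(z)\Big\}\Big\},&z>0,\\[2mm]\omega(z),&z<0.\end{cases}\tag{11}$$
Here $1/0=\infty$, and $\rho z=0$ at $z=0$. Since $a\le\rho\le\omega(z)$ and $\varphi$ is bounded, both $\rho z$ and $v$ are continuous. Whatever $\hat x$ may be,
$$|v|\le\Phi|z|,\qquad\frac d{dt}|z|\le-a|z|+a\varepsilon|\bar q|\quad\text{a.e.}\tag{12}$$

*Step 1: Prove (i) and (ii).* A Lyapunov norm $|\chi|_*$ for $\bar A$ satisfies $\frac d{dt}|\chi|_*\le-c_1|\chi|+c_2(|z|+|w|)$. Hence $U=|\chi|_*+(2c_2/a)|z|$ satisfies
$$\dot U\le-c_1|\chi|-c_2|z|+2c_2\varepsilon|\bar q|+c_2|w|.$$
For small $\varepsilon$, this proves ISS of $(\chi,z)$, and (i) follows.

From zero initial states, (12) gives $\|v\|_p\le\Phi\varepsilon\|\bar q\|_p$. The linear loop has an integrable impulse response, so $\|\bar q\|_p\le c(\|v\|_p+\|w\|_p)$ uniformly in $p$. Thus $\|v\|_p\le c\varepsilon\|w\|_p$ for small $\varepsilon$. The difference in (ii) is the response of a stable linear system to $v$, which proves (ii).

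*Step 2: Prove that unforced solutions enter a cone.* Let $w=0$. After $t_0=\max\{T_o,\pi\}$ we have $\hat\chi=\chi$ and $z\ge0$, because $\int_0^\infty dz/(z\omega(z))=\pi$. We claim that during $[t_0,t_0+1]$ the solution meets
$$\mathcal S=\{z>0,\ \theta(\chi/z)\le1/(4a)\}\cup\{(0,0)\}.$$
Suppose not. Then, throughout this interval, $\chi\ne0$ and $\dot z=-az+a\varepsilon|\bar H\chi|$. By Lemma 2(ii) and the choice of $a$,
$$z\le\varepsilon^2|\chi|/b_0 .\tag{13}$$
Hence $|\dot\chi-\bar A\chi|\le c\varepsilon^2|\chi|$. For small $\varepsilon$, observability and Gronwall's inequality give
$$\int_{t_0}^{t_0+1}|\bar H\chi|\,dt\ge c_3|\chi(t_0+1)|,$$
with $c_3>0$ independent of $\varepsilon$. Therefore $z(t_0+1)\ge e^{-1}c_3a\varepsilon|\chi(t_0+1)|$. Since $a/\varepsilon\to\infty$, this contradicts (13) for small $\varepsilon$.

*Step 3: Prove (iii).* While $z>0$, the ratio $\xi=\chi/z$ obeys
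$$\dot\xi=\bar A\xi+\bar B\varphi(\xi)+(\rho-a\varepsilon|\bar H\xi|)\xi .$$
By Lemma 2(i) and (11),
$$\dot\theta\le\frac{-1+2\theta\rho}{\nu}\le-\frac1{3\nu}\qquad\text{whenever }0<\theta<\frac1{3a}.\tag{14}$$
So, once the solution is in $\mathcal S$, $\theta$ does not increase while $z>0$. If $z$ reaches zero, then so does $\chi=z\xi$, and the solution stays at the origin by stability.

Otherwise $\theta$ reaches zero within time $3\nu/(4a)$ and stays there. From then on $\chi=0$ and $\dot z=-\omega(z)z$, so $z$ vanishes within a further time $\pi$. The total time is at most $t_0+1+3\nu/(4a)+\pi\le c\ln(1/\varepsilon)$. ∎

**Remark 1.** Under state feedback, the controller can be taken of order one and inverse optimal at any level $\gamma>\gamma^*$. By state-feedback $H_\infty$ theory [17], there are $P>0$ and a small $\eta>0$ with
$$S=\frac{PBB^TP}{1+\eta}-A^TP-PA-C^TC-\frac{PEE^TP}{\gamma^2}>0 .$$
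Apply Theorem 3 to the stabilizing gain $K=-B^TP/(1+\eta)$. Extend (2) by $\dot z=a\varepsilon|x|+u_z$, so that the feedback for the input $(u,u_z)$ is $\alpha=(Kx+v,-\rho z)$. Put
$$V=x^TPx+\frac ja z^2,\qquad g=\Big(\eta Kx-v,\ -\frac jaz\Big),$$
$$l=x^TSx+(1+\eta)v^TKx+\frac{j\rho}az^2-2j\varepsilon z|x| .$$
Choose $j$ large and then $\varepsilon$ small. Since $|v|\le\Phi|z|$ and $\rho\ge a$, the function $l$ is positive definite and radially unbounded. Likewise $g^T\alpha>0$, except where $g=\alpha=0$. Direct substitution gives (6), with $w^*=E^TPx/\gamma^2$ and
$$R_1=\frac{gg^T}{g^T\alpha}+I-\frac{\alpha\alpha^T}{|\alpha|^2}>0 .$$
Where $\alpha=0$ we take $R_1=I$. The weight need not be continuous there.

The same construction applies to nonlinear plants.

**Theorem 4.** Consider (1) with $f,G_1\in C^2$ and a controllable linearization at the origin. Suppose that a $C^2$ feedback $\alpha_0$ with $\alpha_0(0)=0$ and a $C^2$ function $V$ satisfy
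$$\nabla V\cdot(f+G_1\alpha_0+G_2w)\le-l(x)-|h|^2-|\alpha_0|^2+\gamma^2|w|^2\tag{15}$$
for all $x,w$. Assume that $V$ and the continuous function $l$ are positive definite and radially unbounded, and that $l\ge c|x|^2$ near $0$. Then a first-order state-feedback controller makes the loop ISS and finite-time stable, with $L_2$ gain at most the same $\gamma$. Its settling time is bounded on bounded sets.

**Proof.** Let $\bar A$ be the Jacobian of $f+G_1\alpha_0$ at $0$, and let $\bar B=G_1(0)$. This pair is controllable. The Hessian $P\ge0$ of $V$ at $0$ satisfies $P\bar A+\bar A^TP<0$ by (15). Hence $P>0$ and $\bar A$ is Hurwitz.

Let $\beta:\mathbb R^n\to[0,1]$ be continuous, compactly supported and equal to one near $0$. Use (10) and (11) with $\hat\chi=x$ and $\bar q=\beta(x)x$, and apply $u=\alpha_0(x)+\beta(x)v$. On the support of $\beta$,
$$|x|+|G_1^T\nabla V+2\alpha_0|\le c\sqrt l.$$
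Thus, if $j\varepsilon\le1$, the function $W=V+(j/a)z^2$ satisfies
$$\dot W+|y|^2-\gamma^2|w|^2\le-l+c\sqrt l\,|z|+(\Phi^2-2j)z^2 .$$
For large $j$, the right-hand side is at most $-l/2-jz^2$. This proves ISS and the gain bound.

Unforced solutions from a bounded set therefore lie, after a uniform time, in any prescribed neighborhood of the origin. There
$$\dot x=\bar Ax+\bar Bv+r,\qquad|r|\le c|x|(|x|+|v|).$$
If the neighborhood is small enough, Step 2 of the previous proof is unchanged. In Step 3, the remainder adds to $\dot\theta$ at most $cz|\nabla\theta||\xi|(|\xi|+|\varphi|)$. By Lemma 2(iii), this is below $1/(6\nu)$ on $\{0<\theta<1/(3a)\}$ when $z$ is small. So (14) holds with half the margin, and the conclusion follows. ∎

Static feedback can also have a discontinuous settling time [4], so Theorem 1 does not rule it out. The next result shows that memory is nevertheless needed.

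**Theorem 5.** Consider (2) with a single input, $n\ge2$ and $\operatorname{rank}[B\ E]=n$. Suppose that a static state feedback makes the loop finite-time stable, with a settling time that is bounded near the origin. Then its $L_2$ gain is infinite.

**Proof.** Suppose that the gain is at most $\gamma$ and that the settling time is at most $T$ near the origin. We show that a disturbance of small energy can put the state on a fast, and hence expensive, unforced trajectory.

Choose coordinates $x=(\xi,s)\in\mathbb R^{n-1}\times\mathbb R$ in which
$$\dot\xi=A_1x+E_1w,\qquad\dot s=A_2x+u+E_2w .$$
The matrix $E_1$ is surjective. In this proof, let $|x|=\max\{|\xi|,|s|\}$.

Let $J(x)$ be the infimum of $\|w\|_2$ over closed-loop solutions leading from $0$ to $x$. By concatenation, every solution leading from $x^0$ to $x^1$ satisfies
$$J(x^1)\le J(x^0)+\|w\|_2,\qquad\|u\|_2\le\gamma\,(J(x^0)+\|w\|_2).\tag{16}$$

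*Step 1: Move $\xi$ by the disturbance.* Take $x^0=(\xi^0,s^0)$ with $J(x^0)<\infty$, a target $\xi^1$ and a time $\tau>0$. Let $\delta=|\xi^1-\xi^0|$ and apply
$$w=E_1^+\big((\xi^1-\xi^0)/\tau-A_1x\big).$$
Then $\xi$ moves linearly to $\xi^1$ in time $\tau$, and $s$ solves a scalar equation with a continuous right-hand side. On any compact interval of existence within $[0,\tau]$, with $Y=\sup|x|$,
$$\|w\|_2\le c(\delta/\sqrt\tau+Y\sqrt\tau).\tag{17}$$
By (16), $|s-s^0|\le c(\delta+\tau Y+\sqrt\tau J(x^0))$. Also $Y\le|x^0|+\delta+\sup|s-s^0|$. Hence there are $\tau_*>0$ and $c_1\ge1$, depending only on the plant and $\gamma$, such that
$$\sup|s-s^0|\le c_1\big(\delta+\tau|x^0|+\sqrt\tau J(x^0)\big)\qquad\text{for }\tau\le\tau_* .\tag{18}$$
In particular, all these solutions exist on $[0,\tau]$. Taking $x^0=0$ and $\tau=\tau_*$, we obtain for each $r>0$ a point $x^r$ with
$$r\le|x^r|\le c_2r,\qquad J(x^r)\le c_2r .\tag{19}$$

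Put $L=16c_1$. For $K\ge2$ and $\sigma\ne0$, call a piece of an unforced solution a *$K$-descent of size $\sigma$* if:

- it lasts at most $1/K$;
- along it, $s$ passes from $\sigma$ to $\sigma/K$;
- along it, $|\xi|\le|\sigma|/(KL)$.

*Step 2: Descents exist.* We claim that for each $K$ there is $C_K\ge1$ with the following property. For every small $r$, there is a $K$-descent with $r/C_K\le|\sigma|\le r$ along which $J\le c_2r$.

Follow an unforced solution from $x^r$. By (16) and (19), $J\le c_2r$ along it. Put $\Lambda=2KL$ and $t_*=1/(\Lambda(1+\|A_1\|))$. Let $t_i$ be the first time at which $|x|=r\Lambda^{-i}$. Since all $t_i\le T$, some $i\le T/t_*$ has $t_{i+1}-t_i\le t_*$.

Let $\varrho=r\Lambda^{-i}$, and let $t'$ be the last time before $t_{i+1}$ at which $|x|=\varrho$. On $[t',t_{i+1}]$ we have $|x|\le\varrho$, and hence
$$|\xi|\le\varrho/\Lambda+\|A_1\|\varrho t_*\le\varrho/(KL).$$
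Thus $\sigma=s(t')$ has modulus $\varrho$, and $s$ reaches $\sigma/K$ before $t_{i+1}$. The claim holds with $C_K=\Lambda^{T/t_*}$.

*Step 3: Fast descents cannot pass cheaply reachable points.* We claim that for each $Q>0$ there is $K_0(Q)$ with the following property. Suppose that
$$s^0\ne0,\qquad|\xi^0|\le|s^0|/L,\qquad J(x^0)\le Q|s^0|.\tag{20}$$
Then no $K$-descent with $K\ge K_0(Q)$ has $2\le\sigma/s^0\le K/4$.

Suppose that $(\xi^*(t),s^*(t))$ is such a descent. We take $s^0>0$, the other case being symmetric. Note that $|\xi^*|\le s^0/L$. Fix $\tau\le\tau_*$ with $c_1(\tau+\sqrt\tau Q)\le1/8$. For each $t$, apply Step 1 from $x^0$ with target $\xi^*(t)$, and let $I(t)$ be the set of possible final values of $s$. By (18),
$$I(t)\subset[3s^0/4,\ 5s^0/4].$$
Each $I(t)$ is a nonempty compact interval, by Kneser's theorem on the connectedness of solution funnels [23, Ch. II]. The graph of $I$ is closed, by the Arzelà–Ascoli theorem.

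The closed sets $\{t:s^*(t)\ge\min I(t)\}$ and $\{t:s^*(t)\le\max I(t)\}$ cover the time interval of the descent. Both are nonempty, because $s^*$ passes from at least $2s^0$ to at most $s^0/4$. They therefore intersect, and at a common time $s^*(t)\in I(t)$.

By (16) and (17), this point of the descent has $J\le Q's^0$, where $Q'$ depends on $Q$ but not on $K$ or $s^0$. After this point, the descent crosses from $s=3s^0/4$ to $s=s^0/4$ on an interval of length at most $1/K$ on which $|x|\le s^0$. By (16),
$$\frac{s^0}2\le\frac{\|A_2\|s^0}K+\frac{\gamma Q's^0}{\sqrt K}.$$
This fails for large $K$, which proves the claim.

*Step 4: Compare three descents.* Write $C_i=C_{K_i}$, and choose successively $K_1=2$ and
$$K_2\ge\max\{8C_1,K_0(c_2C_1)\},\qquad K_3\ge\max\{16C_1C_2,K_0(c_2C_1),K_0(c_2C_2)\}.$$
By Step 2, take a $K_3$-descent of small size $\sigma_3$. Then take a $K_2$-descent of size $\sigma_2$ using $r=|\sigma_3|/2$, and a $K_1$-descent of size $\sigma_1$ using $r=|\sigma_2|/2$.

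For $i<j$ we have $2\le|\sigma_j/\sigma_i|\le K_j/4$, and the initial point of descent $i$ satisfies (20) with $Q=c_2C_i$. Two of $\sigma_1,\sigma_2,\sigma_3$ have the same sign. This contradicts Step 3. ∎

Finally, we quantify the cost of a prescribed settling time. For (2) under state feedback, let $\gamma(T)$ be the infimal $L_2$ gain over all controllers that give fixed-time stability with settling time at most $T$. Let $\kappa\ge0$ be the least integer with
$$\operatorname{Im}E\subset\operatorname{Im}[B\ \ AB\ \cdots\ A^\kappa B].$$

**Theorem 6.** Consider (2) under state feedback. Then $\lim_{T\to\infty}\gamma(T)\le\gamma^*$, and the following hold.

(i) If $\kappa=0$, then $\gamma(T)\le\|B^+E\|$ for all $T$, and $\gamma(T)\to\|B^+E\|$ as $T\to0$.

(ii) If $\kappa\ge1$, then $c^{-1}T^{-\kappa}\le\gamma(T)\le c\,T^{-\kappa}$ for some $c$ and all small $T$. First-order controllers achieve the upper bound.

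**Proof.** The first assertion follows from Theorem 3, and the upper bound in (i) from Theorem 2.

For the lower bounds, apply $w=E^Te^{-A^Tt}p$ on $[0,\tau]$ and $w=0$ afterwards. Since $x(\tau+T)=0$,
$$\|w\|_2^2=-\int_0^{\tau+T}p^Te^{-At}Bu\,dt.$$
The Cauchy–Schwarz inequality gives
$$\int_0^\tau|E^Te^{-A^Tt}p|^2dt\le\gamma(T)^2\int_0^{\tau+T}|B^Te^{-A^Tt}p|^2dt .\tag{21}$$
Letting $T\to0$ and then $\tau\to0$ proves (i).

If $\kappa\ge1$, choose $p$ orthogonal to the columns of $B,\dots,A^{\kappa-1}B$ with $E^Tp\ne0$, and take $\tau=T$. The left integral in (21) has order $T$, and the right one is $O(T^{2\kappa+1})$. This gives the lower bound in (ii).

For the upper bound, bring $(A,B)$ to Brunovsky form $(A_0,B_0)$ by feedback and changes of coordinates [24]. This preserves $\kappa$. Let $\Lambda_\mu$ be the diagonal matrix with $\Lambda_\mu A_0^iB_0=\mu^iA_0^iB_0$ for all $i$. In the time $\mu t$, the state $\tilde x=\mu\Lambda_\mu x$ satisfies
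$$\tilde x'=A_0\tilde x+B_0\tilde u+\tilde w,\qquad\tilde w=\Lambda_\mu Ew,$$
where $\tilde u$ is the transformed input.

Theorem 3 gives a first-order controller for this fixed plant, with a settling time bound $T_1$ and a finite gain from $\tilde w$ to $(\tilde x,\tilde u)$. Take $\mu=T_1/T\ge1$. Then $|y|\le c|(\tilde x,\tilde u)|$ and $|\tilde w|\le c\mu^\kappa|w|$. Rescaling time does not change $L_2$ gains, so the result follows. ∎

**Example 2.** Return to (7), for which $\kappa=1$ and $\operatorname{rank}[B\ E]=2$. By Theorem 1, every finite-time stabilizer whose settling time is continuous at the origin has infinite gain. By Theorem 5, so does every static fixed-time stabilizer. In contrast, adding (10) and (11) to $u=-x_1-2x_2$ gives fixed-time stability with gain at most $1/2+c\varepsilon$. For short settling times, the best gain has order $1/T$.

**Example 3.** Consider $\dot x=-x+u+w$ with $y=u$. Here $\gamma^*=0$. By Theorems 1 and 2, the infimal gain is exactly $1$ if the settling time must be continuous at the origin. Letting $\tau\to\infty$ in (21) gives $\gamma(T)\ge e^{-T}$. Hence the order $\ln(1/\varepsilon)$ in Theorem 3(iii) cannot be improved in general.

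## 4 Conclusion

For controllable linear plants under state feedback, a settling time that is continuous at the origin is compatible with a finite $L_2$ gain exactly when the disturbance is matched. The infimal gain is then $\|B^+E\|$. Without that continuity, fixed-time stability costs arbitrarily little relative to linear control, and this extends to output feedback for observable plants. Under state feedback, one state of memory always suffices, and for the double integrator (7) it is necessary.

We have not determined the constants in Theorem 6(ii), nor which unmatched plants outside Theorem 5 admit a static solution. Our nonlinear construction requires a controllable linearization, so it does not cover all homogeneous plants of [1].

## References

[1] Lu, K., Lyu, Z., & Yu, H. (2025). Inverse optimal design of input-to-state stabilizing homogeneous controllers for nonlinear homogeneous systems. arXiv:2511.15034.

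[2] Krstic, M., & Li, Z. H. (1998). Inverse optimal design of input-to-state stabilizing nonlinear controllers. *IEEE Transactions on Automatic Control*, 43(3): 336–350.

[3] Hong, Y. (2001). $H_\infty$ control, stabilization, and input-output stability of nonlinear systems with homogeneous properties. *Automatica*, 37(6): 819–829.

[4] Bhat, S. P., & Bernstein, D. S. (2000). Finite-time stability of continuous autonomous systems. *SIAM Journal on Control and Optimization*, 38(3): 751–766.

[5] Bhat, S. P., & Bernstein, D. S. (2005). Geometric homogeneity with applications to finite-time stability. *Mathematics of Control, Signals and Systems*, 17: 101–127.

[6] Andrieu, V., Praly, L., & Astolfi, A. (2008). Homogeneous approximation, recursive observer design, and output feedback. *SIAM Journal on Control and Optimization*, 47(4): 1814–1850.

[7] Polyakov, A. (2012). Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Transactions on Automatic Control*, 57(8): 2106–2110.

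[8] Polyakov, A. (2020). *Generalized homogeneity in systems and control*. Springer.

[9] Korobov, V. I. (1979). A general approach to the solution of the bounded control synthesis problem in a controllability problem. *Matematicheskii Sbornik*, 109(4): 582–606.

[10] Korobov, V. I., & Sklyar, G. M. (1990). Methods for constructing positional controls, and a feasible maximum principle. *Differential Equations*, 26(11).

[11] Polyakov, A., Efimov, D., & Perruquetti, W. (2015). Finite-time and fixed-time stabilization: implicit Lyapunov function approach. *Automatica*, 51: 332–340.

[12] Weng, W., Chitour, Y., & Mason, P. (2026). Finite-time stabilization of linear systems via optimal control. arXiv:2607.22191.

[13] Zhang, D., Moreno, J. A., & Reger, J. (2022). Homogeneous $L_p$-stability for homogeneous systems. *IEEE Access*, 10.

[14] Aldana-López, R., Seeber, R., Haimovich, H., & Gómez-Gutiérrez, D. (2023). On inherent limitations in robustness and performance for a class of prescribed-time algorithms. *Automatica*, 158: 111284.

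[15] Seidman, T. I. (1988). How violent are fast controls? *Mathematics of Control, Signals and Systems*, 1: 89–95.

[16] Doyle, J. C., Glover, K., Khargonekar, P. P., & Francis, B. A. (1989). State-space solutions to standard $H_2$ and $H_\infty$ control problems. *IEEE Transactions on Automatic Control*, 34(8): 831–847.

[17] Khargonekar, P. P., Petersen, I. R., & Rotea, M. A. (1988). $H_\infty$-optimal control with state-feedback. *IEEE Transactions on Automatic Control*, 33(8): 786–788.

[18] Anderson, J., Doyle, J. C., Low, S., & Matni, N. (2019). System level synthesis. arXiv:1904.01634.

[19] Ménard, T., Moulay, E., & Perruquetti, W. (2017). Fixed-time observer with simple gains for uncertain systems. *Automatica*, 81: 438–446.

[20] Lopez-Ramirez, F., Polyakov, A., Efimov, D., & Perruquetti, W. (2018). Finite-time and fixed-time observer design: implicit Lyapunov function approach. *Automatica*, 87: 52–60.

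[21] Sontag, E. D., & Wang, Y. (1997). Output-to-state stability and detectability of nonlinear systems. *Systems & Control Letters*, 29(5): 279–290.

[22] Brockett, R. W., & Liberzon, D. (2000). Quantized feedback stabilization of linear systems. *IEEE Transactions on Automatic Control*, 45(7): 1279–1289.

[23] Hartman, P. (1964). *Ordinary differential equations*. Wiley.

[24] Sontag, E. D. (1998). *Mathematical control theory* (2nd ed.). Springer.
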